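\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
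\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}

\begin{document}

\title{Singularities of the Eigenvalue Distribution\\of Polynomials in Gaussian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of a product of rectangular Gaussian matrices accumulate at zero by a power law, whose index $s$ counts the smallest of the matrix dimensions. We find the corresponding law at every point of the complex plane, for an arbitrary polynomial, or square matrix of polynomials, in independent complex Ginibre matrices. Adjoints are not allowed, and the results concern the Brown measure of the large--size limit.

The mass of a small punctured disc of radius $r$ either vanishes or lies between two constant multiples of $r^{2/s}$, where $s$ is a rational number given by an algebraic formula. The density is locally bounded outside a finite set. The index need not be an integer: we exhibit a scalar polynomial in two matrices with $s=5/2$. For scalar polynomials we also prove that the product is extremal. If the degree is $L\ge1$ and the coefficients of degree $L$ have Euclidean norm one, then a compact set of logarithmic capacity $r$ has mass at most $r^{2/L}$.
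\end{abstract}

\section{Introduction and the Main Results}

\subsection{Introduction}

\subsubsection{The Singularity of a Product}

Burda, Jarosz, Livan, Nowak and Swiech~\cite{BJLNS} computed the limiting spectrum of a product of $L$ independent Gaussian matrices of sizes $N_l\times N_{l+1}$, with $N_{L+1}=N_1$. Suppose that $N_1$ is the smallest size, and put $R_l=N_l/N_1$. Their equation says that the fraction $F$ of eigenvalues of modulus at most $r\le\sigma$ satisfies
\begin{equation}\label{eq:product}
\prod_{l=1}^{L}\Bigl(1+\frac{F-1}{R_l}\Bigr)=\frac{r^2}{\sigma^2},
\end{equation}
where $\sigma$ is the radius of the spectrum. For square factors, $F=(r/\sigma)^{2/L}$~\cite{BJW}. In general $F$ is of order $r^{2/s}$ near zero, where $s$ is the number of ratios equal to one.

The authors of~\cite{BJLNS} looked for a principle behind (\ref{eq:product}), and proposed that a rotationally symmetric spectrum can be read off from the singular values. For $R$--diagonal operators this is the theorem of Haagerup and Larsen~\cite{HL}. Once sums and constant terms are allowed, however, the symmetry is lost, and there is no equation like (\ref{eq:product}) from which to read the singularities.

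\subsubsection{From Products to Polynomials}

Let $P$ be a $d\times d$ matrix of polynomials in non--commuting variables $x_1,\dots,x_p$. We call $P$ \emph{scalar} if $d=1$. Matrices of polynomials include the rectangular products with rational $R_l$, and the transfer matrices of acyclic networks of Gaussian channels with rational size ratios. Networks of this kind were suggested in~\cite{BJLNS}.

Independent complex Ginibre matrices of size $N$, with entries of variance $1/N$, converge to free circular elements $c=(c_1,\dots,c_p)$ of a von Neumann algebra with trace $\tau$. The \emph{Brown measure}~\cite{Brown} $\mu_P$ is defined by
\[
\int\log|\lambda-z|\,\dd\mu_P(\lambda)=\frac1d(\Tr\otimes\tau)\log|P(c)-z| .
\]
For scalar $P$ it is the limit of the empirical eigenvalue distribution. This was proved by Cook, Guionnet and Husson~\cite{CGH} in degree two, and by Han~\cite{Han} in general. Miyagawa~\cite{Miyagawa} studied the spectrum of $P(c)$, and Collins, Kitagawa, Miyagawa, Yuan and Zhong~\cite[Theorem A.1]{CKMYZ} showed that $\mu_P$ is absolutely continuous for non--constant scalar $P$.

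Singularity exponents have been found for several \emph{Hermitian} models, including block variance profiles~\cite{KR} and pencils in two semicircular variables~\cite{Kargin2}; see also~\cite{Kargin1}. To our knowledge, the local behavior of $\mu_P$ for general $P$ has not been determined.

\subsubsection{Pencils and Their Factors}\label{sss:pencils}

A \emph{pencil} is an expression $\bA=A_0+\sum_{i\ge1}A_ix_i$ with $n\times n$ coefficients. It is \emph{full} if $\bA(X)=A_0\otimes1+\sum_{i\ge1}A_i\otimes X_i$ is invertible for some tuple $X$ of square matrices. A pair $(g,h)$ of invertible $n\times n$ matrices is a \emph{gauge}, and $g\bA h$ is \emph{equivalent} to $\bA$. A full pencil is \emph{irreducible} if it is not equivalent to a block--triangular pencil with two smaller square diagonal blocks. Every full pencil has a block--triangular form with irreducible diagonal blocks. These are its \emph{factors}.

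For an irreducible pencil, let $\varrho$ be the spectral radius of the map
\[
Y\mapsto\sum_{i\ge1}(A_0^{-1}A_i)\,Y\,(A_0^{-1}A_i)^\dagger ,
\]
with $\varrho=\infty$ if $A_0$ is singular. We call the pencil \emph{active} if $\varrho>1$, \emph{critical} if $\varrho=1$, and \emph{inactive} if $\varrho<1$. For $x_1-a$, the three cases mean that $a$ lies inside, on, or outside the unit circle.

The \emph{depth} of a full pencil is the least $\ell$ for which it has a block--triangular form of the following kind: $\ell$ diagonal blocks are direct sums of active factors, and the other diagonal blocks have no active factor.

A \emph{linearization} of $P$ is a family of pencils $\bA[z]=\bA-zE$, with $E$ a constant matrix, obtained from $(P-z)\oplus1$ by permutations, sign changes, and elementary row and column operations with polynomial coefficients. One always exists~\cite{Cohn}, and we fix one. The pencil $\bA[z_0]$ is full for all but at most $d$ values of $z_0$. If $P$ is scalar and non--constant, it is full for every $z_0$. Its factors reflect the factorization of $P-z_0$ in the free algebra~\cite{Cohn,HKV}. Finally, if $J_m$ is the nilpotent Jordan block of size $m$, then
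\[
\bA^{(m)}=\bA[z_0]\otimes1_m-E\otimes J_m
\]
is the pencil which corresponds to the power $(P-z_0)^m$.

\subsection{The Main Results}

\subsubsection{The Aim of the Paper}

We want to know what replaces the index $s$ for an arbitrary polynomial, and how strongly the eigenvalues of a polynomial of given degree can concentrate. We write $f\asymp f'$ if $f/f'$ lies between two positive constants for all small $r$.

\subsubsection{The Main Results of the Paper}

\begin{theorem}\label{thm:local}
Let $P$ be a square matrix of polynomials in $x_1,\dots,x_p$, and let $z_0\in\C$. Either some punctured neighborhood of $z_0$ has $\mu_P$--measure zero, or
\begin{equation}\label{eq:main}
\mu_P\bigl(0<|\lambda-z_0|\le r\bigr)\asymp r^{2/s},
\end{equation}
where $s$ is the positive rational number given by \textup{(\ref{eq:beta})}.

If $\bA[z_0]$ is full, then $z_0$ is not an atom, and the first alternative occurs exactly when all factors of $\bA[z_0]$ are inactive. If $\bA[z_0]$ is full, has an active factor and has no critical factor, then
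\begin{equation}\label{eq:depth}
s=\lim_{m\to\infty}\frac{\depth\bA^{(m)}}{m}.
\end{equation}
\end{theorem}

The law (\ref{eq:main}) covers interior and boundary points of the spectrum alike, and needs no genericity assumption. Formula (\ref{eq:depth}) is the general form of the count made in~\cite{BJLNS}: $s$ is the number of active factors that must be traversed in series, per power of $P-z_0$.

The density is unbounded near $z_0$ when $s>1$. By the next theorem, this happens at only finitely many points.

\begin{theorem}\label{thm:finite}
For $P$ as in Theorem~\ref{thm:local}, the measure $\mu_P$ has a locally bounded density on the complement of a finite set.
\end{theorem}

The limit in (\ref{eq:depth}) need not be an integer, even for scalar $P$. In \S\ref{sss:example} we show that
\begin{equation}\label{eq:example}
P=x\,(x+1)\,\bigl(1+y(x+1)\bigr)\,y\,(1+xy),\qquad x=2x_1,\quad y=2x_2,
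\end{equation}
has $s=5/2$ at the origin. No product of Gaussian matrices has this singularity.

The last result is global. Let $\sigma(P)$ be the Euclidean norm of the coefficients of the words of highest degree in a scalar polynomial $P$. Let $\capa K$ denote logarithmic capacity, so that a disc of radius $r$ has capacity $r$.

\begin{theorem}\label{thm:polya}
For every scalar polynomial $P$ of degree $L\ge1$ and every compact set $K\subset\C$,
\begin{equation}\label{eq:polya}
\mu_P(K)\le\Bigl(\frac{\capa K}{\sigma(P)}\Bigr)^{2/L}.
\end{equation}
Equality holds for $P=x_1x_2\cdots x_L$ and the discs $K=\{|\lambda|\le r\}$, $r\le1$.
\end{theorem}

The bound does not depend on the number of variables or on the terms of lower degree. For one variable it is P\'olya's inequality for the area of a polynomial preimage~\cite{Polya}.

\subsubsection{The Plan of the Paper}

Section~\ref{s:local} proves Theorems~\ref{thm:local} and~\ref{thm:finite}, and Section~\ref{s:polya} proves Theorem~\ref{thm:polya}. Section~\ref{s:concl} concludes. The tools are developed, with proofs, in two appendices.

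Appendix~\ref{a:var} writes the logarithmic potential as an infimum over gauges. We do not claim this principle as new. It is due to Mai and Speicher~\cite{MS} for pencils without a constant term, and Kargin~\cite{Kargin3} has given a variational formula with a constant term. Appendix~\ref{a:alg} finds a good gauge near $z_0$. It uses the argument for extremal norms of the ultrametric joint spectral radius, as in Breuillard~\cite{Breuillard}.

The main new step in Theorem~\ref{thm:local} is to choose nearly optimal gauges along a small circle around $z_0$, and to continue them holomorphically inside. Little mass in the disc then forces the pencil to be nearly constant and nearly split there, and algebraic invariants limit how well this can be achieved.

\section{The Eigenvalues near an Arbitrary Point}\label{s:local}

\subsection{Derivation}

For an $n\times n$ pencil we put
\[
\Psi(\bA)=2(\Tr\otimes\tau)\log|\bA(c)|,\qquad R(\bA)=\sum_{i\ge1}A_iA_i^\dagger,\qquad T(\bA)=A_0A_0^\dagger .
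\]
The function $\Psi$ is additive over the diagonal blocks of a triangular pencil, is subharmonic along holomorphic families, and satisfies $\Psi(g\bA h)=\Psi(\bA)+\log|\det gh|^2$~\cite{Brown}. We call $\bA$ \emph{contractive} if $R(\bA)\le1$. The \emph{excess} of a full contractive pencil is
\[
\eps(\bA)=\|A_0\|_2^2-n-\Psi(\bA),
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm; $\|\cdot\|$ will be the operator norm. By Proposition~\ref{prop:var}, the excess is non--negative and can be made arbitrarily small by a choice of gauge.

\subsubsection{The Growth of the Potential}

Translate $P$ so that $z_0=0$. A linearization satisfies $\Psi(\bA[z])=2d\int\log|\lambda-z|\,\dd\mu_P(\lambda)$.

We first arrange that $\bA[0]$ is full. If it is not, there is a subspace $V$ for which $V'=\sum_{i\ge0}A_i[0]V$ has smaller dimension than $V$ (see~\cite{GGOW}). In adapted bases, multiply the rows belonging to $V'$ by $z$, and divide the columns belonging to $V$ by $z$. The family remains polynomial in $z$, and the non--zero polynomial $\det A_0[z]$ loses a positive power of $z$. So $\bA[0]$ is full after finitely many steps. These steps change $\Psi$ by a multiple of $\log|z|$.

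Now $\Psi(\bA[0])$ is finite by Proposition~\ref{prop:var}. In particular, if no step was needed, $\mu_P$ has no atom at zero. Write $\la\cdot\ra_r$ for the mean over $|z|=r$. Jensen's formula gives
\begin{equation}\label{eq:jensen}
M(r)\equiv\la\Psi(\bA[z])\ra_r-\Psi(\bA[0])=2d\int_0^r\mu_P(0<|\lambda|\le\rho)\,\frac{\dd\rho}{\rho},
\end{equation}
and $M(r)\to0$ as $r\to0$.

Suppose that all factors of $\bA[0]$ are inactive. Then $A_0[0]$ is invertible, and a triangular form with small off--diagonal blocks gives a gauge in which $R(A_0^{-1}\bA)<1$; see (\ref{eq:PF}). This persists for small $z$. By Proposition~\ref{prop:var}(d), $\Psi(\bA[z])=\log|\det A_0[z]|^2$ is harmonic near zero, so $M$ vanishes there. From now on we assume that some factor is active or critical.

\subsubsection{The Index}\label{sss:index}

Fix a tuple $X_*$, of size $\nu$, such that $\bA[0](X_*)$ is invertible. Let $\bB$ be a pencil, of any size $k$, with $\bB(X_*)$ invertible. Attach to it the space $\cV(\bB)=\C^k\oplus\C^k$, made of a column part and a row part, and the following operators:
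\begin{itemize}
\item the coefficients $B_0,\dots,B_p$, from the column part to the row part;
\item the $\nu^2$ blocks of $\bB(X_*)^{-1}$, from the row part to the column part;
\item the projection $\pi$ onto the column part.
\end{itemize}
This makes $\cV(\bB)$ a module over the free algebra $\fF$ on these symbols. Its submodules are exactly the spaces $V\oplus V'$ with $B_iV\subset V'$ for all $i$ and $\dim V=\dim V'$. Indeed, both conditions say that $B_iV\subset V'$ and that $\bB(X_*)$ maps $V\otimes\C^\nu$ onto $V'\otimes\C^\nu$. Thus the factors of a pencil are the composition factors of its module, and a gauge is an isomorphism of modules.

Let $\bS$ be the direct sum of the active factors of $\bA[0]$, with multiplicities, each in a gauge of excess zero. Let $\bU$ be the direct sum of the critical factors. By Proposition~\ref{prop:var}(c) and (\ref{eq:PF}), we may take
\begin{equation}\label{eq:SU}
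R(\bS)=1,\quad\|S_0\|<1,\qquad \bU=1-\sum_{i\ge1}U_ix_i,\quad\sum_{i\ge1}U_iU_i^\dagger=1 .
\end{equation}
Let $\fI_a,\fI_c\subset\fF$ be the annihilators of $\cV(\bS)$ and $\cV(\bU)$. If one of the two types is absent, everything that refers to it below is omitted.

By the density theorem, some $f_0\in\fF$ acts as $2$, $1$ and $0$ on the active, critical and inactive factors, respectively. Replacing $f_0$ by $\pi f_0\pi+(1-\pi)f_0(1-\pi)$, we make it commute with $\pi$. We now define two kinds of operators on $\cV(\bB)$.
\begin{itemize}
\item Let $e_a$ and $e_c$ be the Riesz projections of $f_0$ for its eigenvalues near $2$ and near $1$.
\item Let $\bD=(1-e_a)\bB(1-e_a)$, as a pencil on the range of $1-e_a$. Consider the map
\begin{equation}\label{eq:Phi}
\Phi(Y)=-D_0^{-1}\sum_{i\ge1}D_iYU_i^\dagger
\end{equation}
on matrices $Y$ whose columns lie in the column part of that range. Let $\Pi$ be its Riesz projection for the eigenvalues near $1$, and put $\Theta=(\Phi-1)\Pi$. Viewing $Y$ as a list of columns makes $\Theta$ a square array of operators. We extend these \emph{entries} of $\Theta$ by zero on the range of $e_a$ and on the row part.
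\end{itemize}
Here ``near'' refers to small fixed circles which, for $\bB=\bA[0]$, enclose no other eigenvalue. The spectra of $f_0$ and $\Phi$, and the invertibility of $D_0$, depend only on the factors. Hence these operators are defined and holomorphic in a neighborhood of every pencil with the same factors as $\bA[0]$. A change of gauge conjugates them.

Assign weights as follows:
\[
\begin{array}{c|c|c|c|c}
\text{operator}& f\in\fF & e_cf,\ f\in\fI_c & e_af,\ f\in\fI_a & \text{entries of }\Theta\\ \hline
\text{weight}&0&1/2&1&1
\end{array}
\]
A \emph{word} $W$ is a product of such operators, and $\wt W$ is the sum of their weights. Its trace on $\cV(\bA[z])$ is a holomorphic function near $z=0$. Writing $\ord$ for the order of vanishing, we define
\begin{equation}\label{eq:beta}
\beta=\frac1s=\inf_{\wt W>0}\frac{\ord_{z=0}\Tr W}{\wt W}.
\end{equation}
The trace of a word in $2n\times2n$ matrices is a polynomial, homogeneous in each letter, in the traces of words of length at most $4n^2$~\cite{Procesi}. Therefore only such words are needed in (\ref{eq:beta}). Lemma~\ref{lem:normal} shows that $\beta<\infty$. So the infimum is attained, and it is rational. We shall prove that
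\begin{equation}\label{eq:goal}
M(r)\asymp r^{2\beta}.
\end{equation}

\subsubsection{The Lower Bound}

\begin{lemma}\label{lem:holo}
Let $t>M(r)$. There is a holomorphic gauge on $|z|<r$, bounded together with its inverse, in which $\bB[z]=g[z]\bA[z]h[z]$ is contractive and
\begin{gather}
\eps(\bB[0])+\la\|B_0[z]-B_0[0]\|_2^2\ra_r\le t,\label{eq:var1}\\
R(\bB[0])+\la R(\bB[z]-\bB[0])\ra_r\le1 .\label{eq:var2}
\end{gather}
\end{lemma}

\begin{proof}
Enumerate a countable dense set of gauges, starting with one so small that it gives $R<1$ on the whole circle. Let $\varphi_k(z)$ be the least value of $\|gA_0[z]h\|_2^2-n-\log|\det gh|^2$ among those of the first $k$ gauges which give $R<1$ at $z$. By Proposition~\ref{prop:var}, $\varphi_k(z)$ decreases to $\Psi(\bA[z])$ for all but finitely many $z$. By monotone convergence, $\la\varphi_k\ra_r\le\Psi(\bA[0])+t$ for some $k$. This selects a measurable gauge on the circle with finitely many values.

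We use the Wiener--Masani theorem~\cite{WM}. A positive matrix function on the circle, bounded with bounded inverse, has the form $g^\dagger g$ with $g^{\pm1}$ bounded and holomorphic in the disc. It also has the form $hh^\dagger$ with $h$ of the same kind. Apply this to $g^\dagger g$ and $hh^\dagger$ of the selected gauge. The new boundary values differ from the old ones by unitary factors, which affect neither $\varphi_k$ nor contractivity. By the maximum principle, $\bB[z]$ is contractive inside.

Since $\log|\det gh|$ is harmonic, we obtain $\la\|B_0\|_2^2\ra_r-n\le\Psi(\bB[0])+t$. Also $\la R(\bB)\ra_r\le1$. The mean of $\bB[z]$ is $\bB[0]$, so these two inequalities are (\ref{eq:var1}) and (\ref{eq:var2}).
\end{proof}

Take $r$ and $t>M(r)$ small. All constants below are independent of both. By Proposition~\ref{prop:var}(a), $\bB[0]$ lies in a fixed compact set of pencils invertible at $X_*$, contained in the closure of the equivalence class of $\bA[0]$. Each element of $\fF$ has a constant trace on that set, so all its pencils have the same factors as $\bA[0]$. Each operator of \S\ref{sss:index} is therefore bounded and Lipschitz on a fixed neighborhood of the set. By Cauchy's formula, $\bB[z]-\bB[0]=O(\theta)$ for $|z|\le\theta r$ and $\theta\le1/2$. We work in such a disc, with $\theta$ a small constant.

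\emph{Step 1: the pencil is nearly split.} By a constant unitary gauge, make $\bB[0]$ block--triangular with irreducible diagonal blocks $\bB^{j}$. They are contractive, and
\begin{equation}\label{eq:split}
\eps(\bB[0])=\sum_j\eps(\bB^j)+\|\text{off--diagonal part of }B_0[0]\|_2^2 .
\end{equation}
Let $\bB^\circ=\bigoplus_j\bB^j$. From (\ref{eq:var1}), (\ref{eq:split}) and Cauchy's formula,
\begin{equation}\label{eq:B0}
B_0[z]=B_0^\circ+O(t^{1/2}).
\end{equation}
Now take the trace of the $j$-th diagonal block of (\ref{eq:var2}). It shows that the linear coefficients of $\bB[z]-\bB^\circ$ in the $j$-th block row have squared norm $O(\Tr(1-R(\bB^j)))$. By Proposition~\ref{prop:var}(c),(d), it follows that
\begin{equation}\label{eq:rows}
\bB[z]-\bB^\circ=O(t^{1/2})\text{ in the active rows},\qquad \bB[z]-\bB^\circ=O(t^{1/4})\text{ in the critical rows}.
\end{equation}

\emph{Step 2: the operators $e_af$ and $e_cf$.} Let $\bB'[z]$ be $\bB[z]$ with its active rows replaced by those of $\bB^\circ$. In $\cV(\bB'[z])$ the non--active coordinates span a submodule, and the quotient is isomorphic to $\cV(\bS)$. The projection $e_a$ is the identity on the quotient. Its rank is $\dim\cV(\bS)$ by continuity, so it vanishes on the submodule. An element $f\in\fI_a$ maps into the submodule. Thus $e_af=0$ for $\bB'[z]$, and by (\ref{eq:rows}), $e_af=O(t^{1/2})$ for $\bB[z]$. The same argument with the critical rows gives $e_cf=O(t^{1/4})$ for $f\in\fI_c$.

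\emph{Step 3: the operator $\Theta$.} We claim that $\Theta=O(t^{1/2})$. It is enough to prove this for $\bB'[z]$. For that pencil, $\bD$ is the submatrix of $\bB[z]$ on the non--active coordinates, so it is contractive. By (\ref{eq:B0}) and Proposition~\ref{prop:var}(d), $\|D_0^{-1}\|\le1+Ct^{1/2}$. Hence $\Phi$ has norm at most $1+Ct^{1/2}$ with respect to the operator norm of $Y$.

Let $k_0$ be the rank of $\Pi$, and let $k=\lfloor\kappa t^{-1/2}\rfloor$ with $\kappa$ a small constant. Then $\|\Phi^j\|\le\ee^{C\kappa}$ for $j\le k$. Consider
\[
\varphi(z)=\frac1k\sum_{j=0}^{k-1}\Tr(\Phi^j\Pi)=\sum_\lambda a(\lambda),\qquad a(\lambda)=\frac1k\sum_{j=0}^{k-1}\lambda^j ,
\]
where $\lambda$ runs over the $k_0$ eigenvalues of $\Phi$ on the range of $\Pi$. The function $\varphi$ is holomorphic and bounded, and $\varphi(0)=k_0$. After decreasing $\theta$, Schwarz's lemma gives $|\varphi(z)-k_0|\le1/4$.

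Choose $\kappa$ so that $k_0(\ee^{C\kappa}-1)\le1/4$. Since every $|a(\lambda)|\le\ee^{C\kappa}$, we conclude that every $|a(\lambda)|\ge1/2$. Summing the geometric series gives $\lambda-1=O(1/k)$.

Take an integer $j\le k$, comparable with $k$, such that $j|\lambda-1|\le1/10$ for all these $\lambda$. On the range of $\Pi$, the operator $\Phi^j$ is bounded and has its spectrum within $1/5$ of $1$. The dimension is fixed, so its principal logarithm is bounded. This logarithm equals $j\log\Phi$. Thus $\log\Phi=O(1/k)$ on the range of $\Pi$, which proves the claim.

\emph{Conclusion.} Let $W$ attain the infimum (\ref{eq:beta}). By Steps 2 and 3, $|\Tr W|\le Ct^{(\wt W)/2}$ on $|z|=\theta r$. The trace does not depend on the gauge, and so it is at least a constant times $r^{\beta\wt W}$ there. Letting $t\downarrow M(r)$, we obtain $r^{2\beta}\le CM(r)$. Since $M(r)\to0$, this also proves that $\beta>0$.

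\subsubsection{The Upper Bound}

Put $z=w^q$, where $b=q\beta$ is an even integer, and let $\omega=|w|^{b/2}$. Lemma~\ref{lem:normal} provides a holomorphic family $\bB[w]$, equivalent to $\bA[w^q]$ for $w\ne0$, of the form
\begin{equation}\label{eq:normal}
\bB[w]=\begin{pmatrix}\bS+O(\omega^2)&O(\omega^2)&O(\omega^2)\\ O(\omega)&\bU+O(\omega)&O(\omega)\\ *&*&*\end{pmatrix}
=\begin{pmatrix}\bS&0\\ \bC&\bD\end{pmatrix}+O(\omega^2).
\end{equation}
Here $\bD$ is the lower right $2\times2$ block, and it satisfies $(\Phi-1)\Pi=O(\omega^2)$. At $w=0$ the third diagonal block has only inactive factors. The gauge changes $\Psi$ by a harmonic function, so $M(r)$ can be computed from $\bB[w]$ on the circle $|w|=r^{1/q}$. The same is true after each of the following invertible holomorphic changes of gauge, all of which preserve the form (\ref{eq:normal}).

\emph{Step 1: making $\bD$ nearly contractive.} Multiply the lower rows by $D_0^{-1}$, so that $D_0=1$. This does not change $\Phi$. Let $\iota=\binom10$ be the inclusion of the critical coordinates, and let $Y=\Pi(\iota)$. Then $\Phi(Y)=Y+O(\omega^2)$. Modulo $O(\omega)$, the map $\Phi$ induces the map $Z\mapsto\sum U_iZU_i^\dagger$ on upper blocks, which fixes $1$. Hence the upper block of $Y$ is $1+O(\omega)$.

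Conjugate $\bD$ by the matrix with block columns $Y$ and $\binom01$. We then have $\Phi(\iota)=\iota+O(\omega^2)$. Writing the blocks of $D_i$ as $D_i^{11}=-U_i+\delta_i$, $D_i^{12}$, $D_i^{21}$, $D_i^{22}$, this says that
\[
\sum_{i\ge1}\delta_iU_i^\dagger=O(\omega^2),\qquad\sum_{i\ge1}D_i^{21}U_i^\dagger=O(\omega^2).
\]
Since $\delta_i$ and $D_i^{12}$ are $O(\omega)$, we get $R(\bD)^{11}=1+O(\omega^2)$ and $R(\bD)^{21}=O(\omega)$. The pencil $\bD^{22}[0]$ has only inactive factors. A constant conjugation therefore makes $R(\bD^{22})<1$, and a further one makes $\bD^{21}$ as small as we wish. Thus, for some $\kappa>0$ and all small $w$,
\begin{equation}\label{eq:RD}
R(\bD)=\begin{pmatrix}1+O(\omega^2)&O(\omega)\\O(\omega)&R^{22}\end{pmatrix},\qquad R^{22}\le1-\kappa .
\end{equation}

\emph{Step 2: making $\bC$ orthogonal to $\bS$.} Block row and column operations replace $\bC$ by $\bC+Y\bS+\bD Z$, for arbitrary holomorphic matrices $Y$ and $Z$. The choice $Z=-C_0-YS_0$ removes the constant term. We also require that $\sum_{i\ge1}C_iS_i^\dagger=0$ for the new $\bC$. Because $R(\bS)=1$, this is the equation
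\[
Y-\sum_{i\ge1}D_iYS_0S_i^\dagger=\sum_{i\ge1}(D_iC_0-C_i)S_i^\dagger .
\]
The map subtracted on the left has norm at most $\|R(\bD)\|^{1/2}\|S_0\|<1$. So there is a unique holomorphic solution. Modulo $O(\omega)$, its critical rows satisfy a homogeneous equation of the same kind. Hence they are $O(\omega)$, and so are the critical rows of $Z$ and of the new $\bC$. A constant conjugation makes $\bC$ small. Then $R(\bC)+R(\bD)$ again has the form (\ref{eq:RD}), and in particular it is at most $1+C\omega^2$.

\emph{Step 3: averaging.} Let $\bB^\sharp[w]$ be the pencil $\left(\begin{smallmatrix}\bS&0\\ \bC&\bD\end{smallmatrix}\right)$ with the linear coefficients of its lower rows divided by $(1+C\omega^2)^{1/2}$. It is contractive, and its constant term is $S_0\oplus1$. By Proposition~\ref{prop:var}(d), $\Psi(\bD[0])=0$, so
\[
\|B_0^\sharp\|_2^2-n=\Psi(\bS)=\Psi(\bB[0]).
\]
Apply the inequality (\ref{eq:taylor}) at $\bB^\sharp[w]$, with the perturbation $\bB[w]-\bB^\sharp[w]=O(\omega^2)$. The matrix $1-T(\bB^\sharp)$ vanishes on the lower rows. Hence the linear term in (\ref{eq:taylor}) involves only the constant coefficient and the upper rows. In those places $\bB^\sharp$ is independent of $w$, while the perturbation is holomorphic and vanishes at $w=0$. The linear term therefore has mean zero on circles, and
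\[
M(r)\le C\omega^4=Cr^{2\beta}.
\]

This proves (\ref{eq:goal}). Let $F(r)=\mu_P(0<|\lambda|\le r)$. By (\ref{eq:jensen}) and monotonicity,
\[
\frac{M(r)-M(\theta r)}{\log(1/\theta)}\le2dF(r)\le M(\ee r).
\]
For a small fixed $\theta$, both sides are $\asymp r^{2\beta}$. This gives (\ref{eq:main}). Formula (\ref{eq:depth}) is Lemma~\ref{lem:depth}, and Theorem~\ref{thm:local} is proved. \qed

\subsubsection{The Singular Points Are Finite in Number}

We prove Theorem~\ref{thm:finite}, using the original linearization. The matrices $A_0[z]^{-1}A_i$ are rational in $z$. Over the algebraic closure of $\C(z)$, bring them simultaneously to block--triangular form with irreducible diagonal blocks. By Burnside's theorem, finitely many words in each diagonal block span the full matrix algebra.

This construction involves finitely many algebraic functions of $z$. Remove their poles and branch points, and the zeros of the determinants which express invertibility and spanning. Near each remaining point, $\bA[z]$ is holomorphically equivalent to a triangular pencil whose diagonal blocks $\bB^j[z]$ are holomorphic and irreducible.

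By Proposition~\ref{prop:var}(b), each $\bB^j[z']$ has excess zero in a gauge which is locally bounded in $z'$. Apply (\ref{eq:taylor}) in this gauge, with the perturbation coming from $\bB^j[z]-\bB^j[z']$. The linear term has mean zero on $|z-z'|=r$. Summing over $j$, the mean of $\Psi(\bA[z])$ on this circle exceeds $\Psi(\bA[z'])$ by at most $Cr^2$, locally uniformly in $z'$. By Jensen's formula, small discs have mass at most a constant times their area. \qed

\subsection{Comments}

\subsubsection{Example: Products of Shifted Matrices}

Let $P=(x_1-a_1)\cdots(x_L-a_L)$, with no $|a_l|=1$, and let $z_0=0$. With the usual cyclic linearization, $\bA^{(m)}$ is bidiagonal, with $mL$ diagonal entries $x_l-a_l$ joined by non--zero constants. Two consecutive diagonal entries have a common zero, at which their $2\times2$ block is not the zero matrix. So none of these blocks splits.

A composition series in which no two consecutive factors split is the only composition series of its module. The depth is therefore the number of active entries, and
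\[
s=\#\{l:|a_l|<1\},
\]
provided that this number is positive. For $a_l=0$ we recover the square case of (\ref{eq:product}).

\subsubsection{Example: The Index $5/2$}\label{sss:example}

Let $p_1,\dots,p_5$ be the five factors displayed in (\ref{eq:example}), indexed cyclically. Take $\bF_j=p_j$ for the linear ones. For $p_3$ and $p_5$, which have the form $1+uv$ with $u,v$ affine, take $\bF_j=\left(\begin{smallmatrix}1&u\\-v&1\end{smallmatrix}\right)$.

The commutative determinants of these pencils are distinct irreducible polynomials, of degree equal to the size of the pencil. Hence the $\bF_j$ are irreducible and inequivalent. Each is singular at a scalar point with $|x_1|^2+|x_2|^2<1$. By (\ref{eq:PF}) this is impossible for a non--active pencil, so all five are active.

Place the $\bF_j$ on the diagonal, and place $-wE_j$ in each block $(j+1,j)$, where $E_j$ has a single $1$ in its upper left corner. For $z=w^5\ne0$, this pencil is diagonally equivalent to the cyclic linearization of $P-z$. We may therefore compute (\ref{eq:beta}) with it, and here $e_a=1$.

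An element $f\in\fI_a$ acts as $wf^{(1)}+w^2f^{(2)}+\cdots$, where $f^{(k)}$ is supported on the blocks $(j+k,j)$. For $k=1,2$, this block is the corner of the action of $f$ on the bidiagonal chain formed by $\bF_j,\dots,\bF_{j+k}$.

\emph{Every chain of length two splits.} It suffices to write $E_j=Y\bF_j+\bF_{j+1}Z$ with constant $Y,Z$. For $j=1$ we have $1=-x+(x+1)$. For $j=2,4$ and for $j=3,5$, respectively,
\[
\binom10=\binom01v+\begin{pmatrix}1&u\\-v&1\end{pmatrix}\binom10,\qquad
(1,0)=(1,0)\begin{pmatrix}1&u\\-v&1\end{pmatrix}+u\,(0,-1).
\]
Hence $f^{(1)}=0$, and $\beta\ge2/5$.

\emph{No chain of length three is a direct sum of its factors.} Otherwise the corank of $p_jp_{j+1}p_{j+2}$ would be the sum of the three coranks at every matrix point. For $j=1,2,4,5$ this fails at the common scalar zeros
\[
(x,y)=(0,-1),\ (-1,0),\ (0,0),\ (-1,1)
\]
of $p_j$ and $p_{j+2}$. For $j=3$, take $y=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $x=\operatorname{diag}(0,-1)-y$. Then $p_3=y\operatorname{diag}(1,0)$ and $p_5=\operatorname{diag}(0,-1)\,y$ are singular, but $p_3p_4p_5\ne0$.

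A module annihilated by $\fI_a$ is semisimple. So for every $j$ some $f\in\fI_a$ has a non--zero block $(j+2,j)$ in $f^{(2)}$. Multiplying $f$ on both sides by elements of $\fF$, we can make $f^{(2)}$ any matrix unit in that block. Five such steps close a cycle, and give a word of weight $5$ with trace $w^{10}(1+O(w))$. Thus $\beta=2/5$, that is,
\[
\mu_P(|\lambda|\le r)\asymp r^{4/5}.
\]
The example is built from the relation $u(1+vu)=(1+uv)u$, a comaximal transposition in the sense of Cohn~\cite{Cohn}. Neighboring factors can be exchanged, so only every second factor counts.

\section{The Extremal Property of the Product}\label{s:polya}

\subsection{Derivation}

We first bound the effect of adding a small circular element to a polynomial. We then apply the bound to high powers, and pass from discs to general sets.

\subsubsection{A Conservation Law}

\begin{lemma}\label{lem:flow}
Let $Q$ be a scalar polynomial of degree $D\ge1$, and let $c'$ be a circular element free from $c$. Put $\psi(u)=2\tau\log|Q(c)+\ee^{u/2}c'|$. For $u<u'$,
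\[
\psi(u')-\psi(u)\le\int_u^{u'}\Bigl(\frac{\ee^v}{\sigma(Q)^2}\Bigr)^{1/D}\dd v .
\]
\end{lemma}

\begin{proof}
Write $Q=\sum_\alpha q_\alpha\alpha$ as a sum over words, put $\eta=\ee^{u/2}$, and let $x'$ be a new variable. We use the pencil whose columns are unknowns $\xi_\alpha$, $|\alpha|<D$, and whose rows are
\[
\xi_{x_i\alpha}-x_i\xi_\alpha\quad(|\alpha|<D-1),\qquad
\sum_{|\alpha|<D}q_\alpha\xi_\alpha+\sum_{i,\,|\alpha|=D-1}q_{x_i\alpha}x_i\xi_\alpha+\eta x'\xi_\emptyset .
\]
It is full, and elimination shows that its $\Psi$ is $\psi(u)$. Give the column $\xi_\alpha$ the level $|\alpha|$, the row of $\xi_{x_i\alpha}$ the level $|\alpha|+1$, and the last row the level $D$.

The coefficient $A_0$ does not lower the level, and $A_1,\dots,A_p$ raise it. The coefficient $A'$ of $x'$ has a single entry $\gamma$, from level $0$ to level $D$. Let $B_j$ be the square block of $A_0$ from level $j$ to level $j$. Let $\mathbf{X}_j$ be the block of $\sum_{i=1}^pA_ix_i$ from level $j-1$ to level $j$. Then
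\begin{equation}\label{eq:lead}
\gamma^{-1}\,\mathbf{X}_DB_{D-1}^{-1}\mathbf{X}_{D-1}\cdots B_1^{-1}\mathbf{X}_1=\pm\eta^{-1}\sum_{|\alpha|=D}q_\alpha\alpha .
\end{equation}
Gauges which do not lower the level preserve this structure and the identity (\ref{eq:lead}). Every gauge is of this kind up to unitary factors, which do not affect the excess. In a contractive gauge, the Euclidean norm of the coefficients in (\ref{eq:lead}) gives
\begin{equation}\label{eq:lead2}
\sigma(Q)^2\,|\gamma|^2\prod_{j=1}^{D-1}s_{\min}(B_j)^2\le\eta^2 ,
\end{equation}
where $s_{\min}$ is the least singular value.

Take a sequence of such gauges with excess tending to zero, and pass to a limit pencil. The limit has the same zero pattern, and it satisfies (\ref{eq:lead2}) and (\ref{eq:balance}). Put $\Lambda=1-A_0A_0^\dagger$, so that $0\le\Lambda\le1$, and let
\[
t=\Tr(\Lambda A'A'^\dagger)\le|\gamma|^2 .
\]

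Fix $1\le j<D$. Let $\pi_j$ be the projection onto the columns of level at least $j$, and $\pi'_j$ the projection onto the rows of level at least $j+1$. The matrix $\sum_{i=1}^pA_i\pi_jA_i^\dagger+A'A'^\dagger$ is at most $1$ and is supported on the range of $\pi_j'$, so it is at most $\pi_j'$. Multiply (\ref{eq:balance}) by $\pi_j$ and take the trace. Since $A'\pi_j=0$,
\begin{align*}
\Tr\pi_j&=\|A_0\pi_j\|_2^2+\sum_{i=1}^p\Tr(\Lambda A_i\pi_jA_i^\dagger)\\
&\le\|B_j\|_2^2+\|\pi_j'A_0\|_2^2+\Tr(\Lambda\pi_j')-t=\|B_j\|_2^2+\Tr\pi_j'-t .
\end{align*}
There is exactly one row of level $D$. Hence $\Tr\pi_j-\Tr\pi_j'$ is the size of $B_j$ minus one, and the inequality becomes
\[
\Tr(1-B_j^\dagger B_j)\le1-t .
\]
As $B_j$ is a contraction, $s_{\min}(B_j)^2\ge t$. With (\ref{eq:lead2}) we conclude that $\sigma(Q)^2t^D\le\eta^2$.

Replacing $u$ by $u+\delta$ multiplies $A'$ by $\ee^{\delta/2}$. Apply (\ref{eq:taylor}) along the sequence of gauges. In the limit,
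\[
\psi(u+\delta)-\psi(u)\le t\delta+C\delta^2 ,
\]
where $C$ is independent of $u$, because all coefficients of the limit pencil are contractions. Summing over a fine partition of $[u,u']$ proves the lemma.
\end{proof}

\subsubsection{High Powers}

We use two known results. The first is the formula for a circular perturbation~\cite{Zhong},
\[
2\tau\log|a+\eta c'|=\sup_{v>0}\Bigl(\tau\log(a^\dagger a+v)-\frac{v}{\eta^2}\Bigr),
\]
valid when $a$ is free from $c'$. The expression decreases for $v\ge\eta^2$, so the supremum differs from $\tau\log(a^\dagger a+\eta^2)$ by at most $1$.

The second is due to Haagerup and Schultz~\cite{HS}. For a bounded operator $a$ in a $\mathrm{II}_1$ factor, the distribution of $|a^m|^{1/m}$ converges to the distribution of $|\lambda|$ under the Brown measure of $a$.

Let $\psi_m$ be the function of Lemma~\ref{lem:flow} for $Q=P^m$. The two results give, for $r>0$,
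\[
\lim_{m\to\infty}\frac{\psi_m(2m\log r)}{2m}=\int\log\max(|\lambda|,r)\,\dd\mu_P(\lambda).
\]
In the free algebra $\sigma$ is multiplicative. So $D=mL$ and $\sigma(Q)=\sigma(P)^m$, and the lemma yields
\[
\int_r^{r'}\mu_P(|\lambda|\le\rho)\,\frac{\dd\rho}\rho\le\int_r^{r'}\Bigl(\frac{\rho}{\sigma(P)}\Bigr)^{2/L}\frac{\dd\rho}\rho .
\]
Letting $r'\downarrow r$ proves (\ref{eq:polya}) for discs centered at zero.

\subsubsection{From Discs to Compact Sets}

Let $q$ be a monic polynomial of degree $k$ in one variable. Then $q(P)$ has degree $kL$, and $\sigma(q(P))=\sigma(P)^k$. Its Brown measure is the image of $\mu_P$ under $q$~\cite{Brown}. The bound for discs gives
\[
\mu_P(K)\le\mu_{q(P)}\Bigl(|\lambda|\le\max_K|q|\Bigr)\le\Bigl(\frac{\max_K|q|^{1/k}}{\sigma(P)}\Bigr)^{2/L}.
\]
The infimum of $\max_K|q|^{1/k}$ over all monic $q$ is $\capa K$~\cite{Ransford}. This proves (\ref{eq:polya}). The case of equality is (\ref{eq:product}) with all $R_l=1$. \qed

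\subsection{Comments}

Theorems~\ref{thm:local} and~\ref{thm:polya} together show that $s\le L$ at every point, for every scalar polynomial of degree $L$.

The assumption $d=1$ entered Lemma~\ref{lem:flow} through the single row of level $D$, and it cannot be dropped. The matrix $\left(\begin{smallmatrix}x_1&a\\-a&-x_1\end{smallmatrix}\right)$ has a unitary leading coefficient, trace zero, and square $x_1^2-a^2$. For large $a$, half of its Brown measure lies in a disc of radius $O(1/a)$.

\section{Conclusions}\label{s:concl}

\subsection{Summary}

The power law found in~\cite{BJLNS} holds, with a suitable rational index, at every non--isolated point of the support of $\mu_P$, for every matrix of polynomials in circular variables. When $P-z_0$ is full and has no critical factor, the index is the growth rate (\ref{eq:depth}). Critical factors enter through the weights in (\ref{eq:beta}). Among scalar polynomials with given degree and leading norm, the product attains the largest possible mass on a set of given capacity.

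We have not computed the constants in (\ref{eq:main}), nor the angular dependence of the density near a singular point. Polynomials which contain adjoints are outside the scope of the method.

\subsection{Possible Applications}

For an acyclic network of Gaussian channels with rational size ratios and equally many inputs and outputs, Theorem~\ref{thm:local} reduces the behavior of the Brown measure near zero to a computation with finite matrices. Repeated channels and constant bypass links are allowed.

The law (\ref{eq:main}) also suggests that the eigenvalues nearest to a singular point lie at a distance of order $N^{-s/2}$. We do not prove this. For (\ref{eq:example}) the scale would be $N^{-5/4}$, and it would be interesting to find the point process at that scale.

\appendix

\section{The Determinant of a Pencil as an Infimum}\label{a:var}

\subsection{Statement}

First let $\bA$ be irreducible with $A_0=1$. The positive map $Y\mapsto\sum_{i\ge1}A_iYA_i^\dagger$ has a positive semidefinite eigenvector with eigenvalue $\varrho$. The range of this eigenvector is invariant under the $A_i$, so it is positive definite. Conjugating by its square root, we see that every irreducible pencil with $\varrho<\infty$ has a gauge in which
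\begin{equation}\label{eq:PF}
A_0=1,\qquad R(\bA)=\varrho .
\end{equation}

\begin{proposition}\label{prop:var}
Let $\bA$ be a full pencil, with $\bA(X_*)$ invertible. Then $\Psi(\bA)$ is finite. On the contractive pencils $\bB$ equivalent to $\bA$, the excess is non--negative and has infimum zero. These pencils also have the following properties.
\begin{itemize}
\item[(a)] Those with $\eps\le1$ form a bounded set, on which $|\det\bB(X_*)|$ is bounded below. Every limit point of a sequence with $\eps\to0$ satisfies
\begin{equation}\label{eq:balance}
T(\bB)\le1,\qquad B_0^\dagger B_0+\sum_{i\ge1}B_i^\dagger\bigl(1-T(\bB)\bigr)B_i=1 .
\end{equation}
\item[(b)] If $\bA$ is irreducible, those with $\eps\le1$ are obtained from a compact set of gauges, locally uniformly in $\bA$. In particular, the value $\eps=0$ is attained.
\item[(c)] If $\bA$ is active, then $\Tr(1-R(\bB))\le C\eps(\bB)$. If also $\eps(\bB)=0$, then $\|B_0\|<1$.
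\item[(d)] If $\bA$ is critical or inactive, then $\Psi(\bA)=\log|\det A_0|^2$, and $T(\bB)=1+O(\eps^{1/2})$ for $\eps\le1$. In the critical case also $\Tr(1-R(\bB))\le C\eps^{1/2}$.
\end{itemize}
Finally, let $\bB$ be any contractive pencil in a bounded set. Let $\boldsymbol\delta$ be a small pencil such that $\bB+\boldsymbol\delta$ is full. Then, with a uniform constant,
\begin{equation}\label{eq:taylor}
\Psi(\bB+\boldsymbol\delta)\le\|B_0\|_2^2-n+2\operatorname{Re}\Tr\Bigl(\delta_0B_0^\dagger+\sum_{i\ge1}\bigl(1-T(\bB)\bigr)\delta_iB_i^\dagger\Bigr)+C\|\boldsymbol\delta\|^2 .
\end{equation}
\end{proposition}

\subsection{The Minimization Problem}

Define
\[
\Psi_*(\bA)=\inf\bigl\{\|gA_0h\|_2^2-n-\log|\det gh|^2:\ R(g\bA h)\le1\bigr\}.
\]
This transforms under gauges in the same way as $\Psi$. In this subsection we use $\Psi_*$ in place of $\Psi$, also in the excess. In the next we prove that $\Psi_*=\Psi$.

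\emph{Compactness.} For a contractive $\bB=g\bA h$, and $X_*$ of size $\nu$,
\[
|\det gh|^\nu|\det\bA(X_*)|=|\det\bB(X_*)|\le C(1+\|B_0\|_2)^{n\nu}.
\]
Hence $\Psi_*$ is finite, and a bound on the excess bounds both $\|B_0\|_2$ and $\bigl|\log|\det gh|\bigr|$. This is the first part of (a). It is locally uniform in $\bA$, since $\Psi_*$ is locally bounded above.

It follows that the generators of $\fF$ are bounded on $\cV(\bB)$. They are the conjugates, by $\Gamma=h^{-1}\oplus g$, of the generators on $\cV(\bA)$. If $\bA$ is irreducible, finitely many words in the latter span all $2n\times2n$ matrices, and the same words do so for nearby pencils. So conjugation by $\Gamma$ is bounded. Thus $\Gamma$ lies in a compact set up to a scalar, which does not affect $\bB$. This is (b).

\emph{The upper Taylor bound.} Let $\bB'=\bB+\boldsymbol\delta$ and $W=1+R(\bB')-R(\bB)$. Then $W\ge R(\bB')$, so $W^{-1/2}\bB'$ is contractive. Therefore
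\[
\Psi_*(\bB')\le\Tr\bigl(W^{-1}T(\bB')\bigr)-n+\log\det W .
\]
Expanding the right side gives (\ref{eq:taylor}).

\emph{Balance.} Left multiplication by $\min(1,T^{-1/2})$ preserves contractivity. It lowers the excess by $\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues $\lambda>1$ of $T$. So $T\le1$ in the limit $\eps\to0$.

Next apply (\ref{eq:taylor}) to $\bB(1+uY)^{1/2}$, with $Y$ Hermitian and $u$ real and small. With $Z$ the left side of the identity in (\ref{eq:balance}), we get $u\Tr Y\le\eps(\bB)+u\Tr(YZ)+Cu^2$. So $Z=1$ in the limit, which completes (a).

\emph{Slack.} Suppose that $T\le1-2\kappa$ with $\kappa>0$. Left multiplication by $(1+\kappa(1-R))^{1/2}$ preserves contractivity. It changes the excess by
\[
\kappa\Tr\bigl((1-R)T\bigr)-\log\det\bigl(1+\kappa(1-R)\bigr)\le-\kappa^2\Tr(1-R).
\]
Hence
\begin{equation}\label{eq:slack}
\eps(\bB)\ge\kappa^2\Tr\bigl(1-R(\bB)\bigr).
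\end{equation}

\emph{Irreducible minimizers.} Let $\bB$ be irreducible with $\eps(\bB)=0$. Put $\Lambda=1-B_0B_0^\dagger$ and $\Lambda'=1-B_0^\dagger B_0$. Their kernels have the same dimension. By (\ref{eq:balance}), $\Lambda'=\sum_{i\ge1}B_i^\dagger\Lambda B_i$. So every $B_i$, $i\ge0$, maps $\ker\Lambda'$ into $\ker\Lambda$. Irreducibility leaves two cases:
\begin{itemize}
\item[(i)] $B_0$ is unitary, and then $\varrho\le1$;
\item[(ii)] $\|B_0\|<1$, and then $R(\bB)=1$ by (\ref{eq:slack}).
\end{itemize}
For an active pencil only (ii) occurs. By (b), $\|B_0\|$ then stays away from $1$ whenever the excess is small. So (\ref{eq:slack}) gives (c).

\subsection{Identification with the Determinant}

\emph{Case (i).} We show that $\Psi(\bB)=0$ whenever $\bB$ is contractive and $B_0$ is unitary. Let $a=-\sum_{i\ge1}B_0^{-1}B_i\otimes c_i$. The words in $c$ are orthonormal, so $\frac1n(\Tr\otimes\tau)|a^k|^2\le1$ for every $k$. By Weyl's inequality for Brown measures~\cite{Brown}, the Brown measure of $a$ has all its moments $\int|\lambda|^{2k}$ at most $1$. It is therefore supported in the closed unit disc. It is also rotationally invariant, so it integrates $\log|1-\lambda|$ to zero. Thus $\Psi(\bB)=0=\|B_0\|_2^2-n$.

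\emph{Case (ii).} Put $\cS(Y)=\sum_{i\ge1}B_iYB_i^\dagger$, so that $\cS(1)=1$ and $\cS^\dagger(\Lambda)=\Lambda'$. For positive definite matrices $\alpha_1,\alpha_2$, let
\[
\mathbf{H}=\begin{pmatrix}\alpha_1&\ii\bB(c)\\ \ii\bB(c)^\dagger&\alpha_2\end{pmatrix},\qquad G=(\mathrm{id}\otimes\tau)\,\mathbf{H}^{-1},
\]
and let $G_1,G_2$ be the diagonal blocks of $G$. By~\cite{HRS}, $G$ is the unique solution with positive definite real part of the Dyson--Schwinger equation
\begin{equation}\label{eq:DS}
G^{-1}=\begin{pmatrix}\alpha_1+\cS(G_2)&\ii B_0\\ \ii B_0^\dagger&\alpha_2+\cS^\dagger(G_1)\end{pmatrix}.
\end{equation}
Moreover,
\begin{equation}\label{eq:free}
(\Tr\otimes\tau)\log|\mathbf{H}|=\log\det G^{-1}-\Tr\bigl(G_1\cS(G_2)\bigr).
\end{equation}
Indeed, when a scalar $u$ is added to $\alpha_1$ and $\alpha_2$, both sides have derivative $\Tr G$, and their difference vanishes as $u\to\infty$.

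The left side of (\ref{eq:free}) increases with $\alpha_1$ and $\alpha_2$, by the Schur complement formula. For $\alpha_1=\alpha_2=u$ it is $(\Tr\otimes\tau)\log(u^2+|\bB(c)|^2)$. Hence it tends to $\Psi(\bB)$ whenever $\alpha_1,\alpha_2\to0$.

For $\lambda>1$ we now \emph{define} $G$ by
\[
G^{-1}=\begin{pmatrix}\lambda&\ii B_0\\ \ii B_0^\dagger&\lambda\Lambda'\end{pmatrix}.
\]
It has positive definite real part, and
\[
G_1^{-1}=\lambda+\lambda^{-1}(\Lambda^{-1}-1)>(\lambda\Lambda)^{-1},\qquad G_2^{-1}=\lambda\Lambda'+\lambda^{-1}(1-\Lambda')>\lambda^{-1}.
\]
So $G$ solves (\ref{eq:DS}) with the positive definite matrices $\alpha_1=\cS(\lambda-G_2)$ and $\alpha_2=\cS^\dagger(\lambda\Lambda-G_1)$. As $\lambda\downarrow1$, we have $G_1\to\Lambda$, $G_2\to1$, $\det G\to1$ and $\alpha_1,\alpha_2\to0$. By (\ref{eq:free}), $\Psi(\bB)=-\Tr\Lambda=\|B_0\|_2^2-n$.

Thus $\Psi_*=\Psi$ for irreducible pencils.

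\emph{Reducible pencils.} A full contractive pencil can be made triangular by a unitary gauge, and its irreducible diagonal blocks are contractive. Applying the irreducible case to them gives $\Psi_*\ge\Psi$.

Conversely, put each diagonal block of a triangular form in its optimal gauge. Make the off--diagonal blocks small by a diagonal conjugation, and multiply by a scalar close to $1$ to restore contractivity. This gives $\Psi_*\le\Psi$.

\emph{Proof of (d).} The formula for $\Psi$ follows from (\ref{eq:PF}) and case (i). It gives $\eps(\bB)=\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues of $T(\bB)$. Hence $B_0=V+O(\eps^{1/2})$ with $V$ unitary.

In the critical case, the adjoint of the map defining $\varrho$ has a positive definite fixed point $Z$ of trace one. By (b), $Z$ is bounded below uniformly for $\eps\le1$. The fixed point equation gives $\Tr Z\bigl(1-R(B_0^{-1}\bB)\bigr)=0$. Therefore $\Tr ZV^\dagger\bigl(1-R(\bB)\bigr)V=O(\eps^{1/2})$, which proves (d). \qed

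\section{The Algebra of the Index}\label{a:alg}

\subsection{A Normal Form}

We keep the notation of \S\ref{sss:index}.

\begin{lemma}\label{lem:normal}
Let $z=w^q$, let $b\le q\beta$ be a positive even integer, and put $\omega=|w|^{b/2}$. There is a gauge, meromorphic near $w=0$, with the following properties.
\begin{itemize}
\item The function $\det gh$ is holomorphic and non--zero at $w=0$.
\item The family $\bB[w]=g\bA[w^q]h$ is holomorphic and has the form \textup{(\ref{eq:normal})}.
\item The block $\bD$ satisfies $(\Phi-1)\Pi=O(\omega^2)$.
\item At $w=0$ the third diagonal block has only inactive factors.
\end{itemize}
Moreover, $\beta<\infty$.
\end{lemma}

\begin{proof}
Let $\cO$ be the ring of convergent power series in $w$. Divide each weighted operator by $w^{b\cdot\text{weight}}$, and let $\mathfrak{M}$ be the monoid which these generate. By (\ref{eq:beta}), every element of $\mathfrak{M}$ has its trace in $\cO$.

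\emph{The poles in $\mathfrak{M}$ have bounded order.} Over the field of Puiseux series, make $\mathfrak{M}$ block--triangular with irreducible diagonal blocks. In each block $\mathfrak{M}$ spans the full matrix algebra, by Burnside's theorem. A diagonal block of an element is therefore a fixed linear function of its traces against finitely many elements of $\mathfrak{M}$. These block traces have no poles, because the traces of all powers, and hence all eigenvalues, of elements of $\mathfrak{M}$ have none. So the diagonal blocks have poles of bounded order.

An off--diagonal block of a product is a sum of terms, each containing fewer than $2n$ off--diagonal blocks of generators, separated by diagonal blocks of elements of $\mathfrak{M}$. Sums do not increase the order of a pole, so the claim follows.

\emph{An invariant lattice.} The $\cO$--span $\cL$ of $\mathfrak{M}\,\cO^{2n}$ is thus a free module of rank $2n$. It is invariant under $\fF$, and
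\[
e_a\fI_a\cL\subset w^b\cL,\qquad e_c\fI_c\cL\subset w^{b/2}\cL .
\]
The entries of $\Theta$ also map $\cL$ into $w^b\cL$.

By the Cayley--Hamilton theorem, holomorphic functions of $f_0$ are polynomials in $f_0$ with coefficients in $\cO$. In particular, $e_a$ and $e_c$ preserve $\cL$. Also, $1-e_a$ is $f_0-2\in\fI_a$ times such a polynomial.

Put $\bar\cO=\cO/w^b\cO$ and $\bar\cL=\cL/w^b\cL$. We have just shown that $(1-e_a)\bar\cL=\fI_a\bar\cL$. So this is a submodule, and the quotient is identified with $e_a\bar\cL$. The quotient is free over $\bar\cO$, and it is a module over $\fF/\fI_a$, which is a product of full matrix algebras. It is therefore $\bar\cO$ tensored with a direct sum of active factors.

The modules $\cL/w\cL$ and $\cV(\bA[0])$ have the same traces, hence the same factors. So the direct sum is $\cV(\bS)$. Lift its standard basis to $e_a\cL$, respecting $\pi$. In the same way, working modulo $w^{b/2}$, lift the standard basis of $\cV(\bU)$ to $e_c\cL$. Choose any basis of $(1-e_a-e_c)\cL$ which respects $\pi$.

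These bases define the gauge, and they give (\ref{eq:normal}) and the bound on $\Theta$. At $w=0$ the remaining factors are the inactive ones. Both $\bB[w](X_*)$ and its inverse are holomorphic, because $\fF$ preserves $\cL$. Hence $(\det gh)^\nu=\det\bB[w](X_*)/\det\bA[w^q](X_*)$ is holomorphic and non--zero.

\emph{Finiteness of $\beta$.} An active or critical factor is singular at some tuple $X$. If its constant term is singular, take $X=0$. Otherwise use the gauge (\ref{eq:PF}) and take $X_i=-\overline{A_i}/\varrho$. By (\ref{eq:normal}), $\det\bA[z](X)$ then vanishes at $z=0$ to order at least $b/(2q)$. But this function is $\pm\det(P(X)-z)$ times a power of $z$, so it is not identically zero. Hence $b/q$ is bounded, and $\beta<\infty$.
\end{proof}

\subsection{The Index as a Growth Rate}

\begin{lemma}\label{lem:depth}
Suppose that the linearization $\bA[0]$ is full, has an active factor and has no critical factor. Then $\depth\bA^{(m)}=m/\beta+O(1)$.
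\end{lemma}

\begin{proof}
Write $e=e_a$ and $\fI=\fI_a$. Up to cyclic order, a word of weight $\ell$ has the form $ef_1\cdots ef_\ell$ with $f_j\in\fI$. Let $o_\ell$ be the least order in $z$ of an entry of an element of $(e\fI)^\ell e$. It is non--decreasing in $\ell$.

The bound on the poles in $\mathfrak{M}$ gives $o_\ell\ge\beta\ell-C$. A word of weight $\ell_0$ which attains (\ref{eq:beta}) has an eigenvalue of order at most $\beta\ell_0$. Its powers show that $o_{k\ell_0}\le\beta k\ell_0$. Thus $o_\ell=\beta\ell+O(1)$.

The module $\cV=\cV(\bA^{(m)})$ is the module of the family $\bA[z]$ reduced modulo $z^m$. On it, $e$ acts as a polynomial in $f_0$, and $(e\fI)^\ell e\cV=0$ exactly when $o_\ell\ge m$. It remains to show that the depth is the least $\ell$ with this property.

Suppose that $\cV$ has a filtration with $\ell$ semisimple active layers, the other layers having no active factor. Then $e$ kills the other layers, and $\fI$ kills the active ones. Hence $(e\fI)^\ell e\cV=0$.

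Conversely, suppose that $(e\fI)^\ell e\cV=0$, and put $\cV_j=\fF(e\fI)^je\cV$. Then
\[
\cV\supset\cV_0\supset\fI\cV_0\supset\cV_1\supset\fI\cV_1\supset\dots\supset\cV_\ell=0 .
\]
The $\ell$ layers $\cV_j/\fI\cV_j$ are direct sums of active factors. The other layers are killed by $e$, so they have no active factor. Hence the depth is at most $\ell$.
\end{proof}

\end{document}
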